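\documentclass[11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\mathbf P}
\newcommand{\bq}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ce}{\mathcal E}
\newcommand{\cd}{\mathcal D}
\newcommand{\cg}{\mathcal G}
\newcommand{\co}{\mathcal O}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{A Fading-Memory Bound For Large Non-Stationary Loss Networks}
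\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a large loss network forgets its past at a speed that does not deteriorate with its size. The network has fixed but arbitrary resource requirements, no admission control, capacities of order $n$, and Poisson arrivals whose time-varying rates are $O(n)$. Each holding time law has a finite mean and an absolutely continuous component. We bound the relative entropy between the transient law and the product form law by a Volterra integral, whose kernel is integrable and independent of $n$. It follows that, for constant rates, Kelly's fixed point is globally attracting, a result previously known for exponential holding times. From an empty start, the network mixes in time $O(\log n)$ if the holding times have exponential moments, and we obtain matching upper and lower bounds if their integrated tail is subexponential. We also bound the error of the pointwise stationary approximation.
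\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper bounds the distance between a non-Markovian, non-stationary loss network and its equilibrium, uniformly in the number of servers. The equilibrium is well understood. It has a product form, it depends on the holding times only through their means \cite{BLL}, and in a large network it concentrates at the solution of a convex program, known as Kelly's fixed point \cite{Kelly}. Away from equilibrium there is no such formula, and blocking is sensitive to the holding time law \cite{DMW}. For a single link, Chakraborty and Honnappa \cite{CH} approached the transient behavior through a Volterra equation, in which past admissions are weighted by the survival function $\bar F$ of the holding time. This raises the question of how long the system really remembers. Each call is forgotten at the rate given by $\bar F$. However, a call blocks other calls, whose absence lets in further calls, and so a disturbance can outlive the calls that caused it. With constant holding times it can survive forever on the fluid scale (Remark~\ref{rem:constant}).

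We show that this cannot happen, in any uncontrolled network with fixed routes, if the holding time laws have finite means and absolutely continuous components. Let the capacities be of order $n$ and the arrival rates be $n\la(t)$, with $\la$ bounded. Let $P_t$ be the law of the classes and ages of the calls in progress, and let $\pi$ be the equilibrium law for constant rates $n\ell$, with $\ell$ bounded above and away from zero. For a network that starts empty, with $\la=0$ at negative times, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
D(P_t\|\pi)\le n\int_0^\infty k(a)\,\|\la(t-a)-\ell\|^2\,da+Ke^{-cn}.
\end{equation}
Here $D$ is relative entropy and $k$ is an integrable kernel that does not depend on $n$. Without capacity constraints, \eqref{eq:intro} holds with $k$ a multiple of $\bar F$. Our kernel inherits the polynomial moments of $\bar F$, and it has an exponential moment if $\bar F$ does. Links may be underloaded, critical or overloaded, and arbitrary initial states are allowed at the price of one extra term.

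There are three consequences. First, Kelly's fixed point is reached in a time that is bounded as $n\to\infty$. Second, for constant rates and an empty start, the whole state mixes in time $O(\log n)$ under exponential moments. If the integrated tail is subexponential, mixing occurs when $n\int_t^\infty\bar F$ is of order one. Third, the product form at the current arrival rate approximates a slowly varying network with an explicit order of error. All constants depend on the network topology, which is held fixed.

Some comments on the proof may help. We do not pass to a fluid limit. Instead we split the entropy into three parts: the exact ages of the young calls, the numbers of young calls, and the old calls. A young call affects the future only through its departure time, which is a noisy function of its age, and so the first part is dissipated. Reading the departures backwards in time shows that any failure of detailed balance is also dissipated. A logarithmic Sobolev inequality for truncated Poisson laws, uniform in $n$, turns this into a bound on the second part. The old calls are a sparse sample of past admissions, so the third part is at most a small multiple of past entropies. Together these estimates give a defective renewal inequality, and $k$ comes from its resolvent.

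\paragraph{\bf Related Literature}
The closest result is due to Zachary \cite{Zachary}. For exponential holding times and constant rates, he proved by a Lyapunov argument that the Hunt--Kurtz fluid trajectories \cite{HK} of an uncontrolled network converge to Kelly's fixed point; see \cite{ZZ} for a survey. For one link and general holding times, Wang and Chakraborty \cite{WC1,WC2} developed the equation of \cite{CH} into a well-posed reflection problem, in which a fraction of the arrivals is admitted at capacity. Their limit theorems concern finite horizons. Ergodicity for a fixed number of servers goes back to Sevastyanov \cite{Sev}. Fricker, Robert and Tibi \cite{FRT} found convergence rates for the $M/M/n/n$ model, and Fern\'andez, Ferrari and Garcia \cite{FFG} proved exponential convergence for spatial loss networks under a light traffic condition. Stationary approximations to time-varying single-station Markovian models are analyzed in \cite{Whitt,MW}. We know of no earlier proof of convergence to Kelly's fixed point for general networks with non-exponential holding times. Nor do we know of an $O(\log n)$ mixing bound for general topologies and loads, even in the exponential case.

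We borrow several techniques. Computing a path entropy in both directions of time is an idea of F\"ollmer \cite{Follmer}. Tensorization of entropy contraction is standard \cite{Raginsky}, and is used for particles in overlapping blocks in \cite{BC}. Logarithmic Sobolev inequalities for lattice walks with log-concave weights appear in \cite{FK}.

\section{Preliminaries}
This section collects the facts about entropy that we need and proves one static inequality.

\subsection{Relative entropy.}
Let $\Phi(x,y)=x\log(x/y)-x+y$. Then $(\sqrt x-\sqrt y)^2\le\Phi(x,y)\le(x-y)^2/y$. For finite measures $\mu,\mu'$ with densities $f,f'$ relative to a common measure, put
\begin{equation}\label{eq:var}
D(\mu\|\mu')=\int\Phi(f,f')=\sup_{\psi\text{ bounded}}\Big\{\int\psi\,d\mu-\int(e^\psi-1)\,d\mu'\Big\},
\end{equation}
and $h^2(\mu,\mu')=\int(\sqrt f-\sqrt{f'})^2$. The Hellinger distance $h$ is a metric, $h^2\le D$, and neither increases when a Markov kernel is applied to both measures. For probability measures we also use convexity, the chain rule, Pinsker's inequality, and
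\begin{equation}\label{eq:DV}
\E_\mu W\le D(\mu\|\mu')+\log\E_{\mu'}e^W .
\end{equation}
If $\log\E_{\mu'}e^{\theta(W-\E_{\mu'}W)}\le\sigma\theta^2$ for all real $\theta$, then \eqref{eq:DV} gives, with an absolute constant $K$,
\begin{equation}\label{eq:transport}
(\E_\mu W-\E_{\mu'}W)^2\le4\sigma D(\mu\|\mu'),\qquad
\E_\mu(W-\E_{\mu'}W)^2\le K\sigma\,(D(\mu\|\mu')+1).
\end{equation}
For $f\ge0$ write $\Ent_\mu f=\E_\mu\Phi(f,\E_\mu f)=\inf_{z>0}\E_\mu\Phi(f,z)$. This functional is subadditive in $f$, and $\Ent_\mu f\ge\Var_\mu\sqrt f$. We use three published results.
\begin{enumerate}
\item[(E1)] If any two rows of a Markov kernel $\mathsf K$ are within total variation distance $\theta$, then $D(\mu\mathsf K\|\mu'\mathsf K)\le\theta D(\mu\|\mu')$ for all probability measures $\mu,\mu'$ \cite{DLM}.
\item[(E2)] If $\gamma$ has density proportional to $e^{-V}$ on an open convex set and $\nabla^2V\ge b\,\mathrm{Id}$ with $b>0$, then $\Ent_\gamma g^2\le(2/b)\int\|\nabla g\|^2d\gamma$ for Lipschitz $g$ \cite{BL}.
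\item[(E3)] $\Ent_\mu(f+z)^2\le\Ent_\mu f^2+2\E_\mu f^2$ for every constant $z$ (Rothaus' lemma \cite[Lemma 5.1.4]{BGL}).
\end{enumerate}

\begin{lemma}\label{lem:tensor}
Suppose that, for each $i\le N$, a probability measure $\mu_i$ and kernels $\mathsf K_{i,1},\dots,\mathsf K_{i,m}$ satisfy $\sum_jD(\mu\mathsf K_{i,j}\|\mu_i\mathsf K_{i,j})\le\theta D(\mu\|\mu_i)$ for all probability measures $\mu$. Then the same inequality holds for $\bigotimes_i\mu_i$ and the kernels $\bigotimes_i\mathsf K_{i,j}$.
\end{lemma}
\begin{proof}
By the chain rule, the $j$th output entropy is the sum over $i$ of the entropy of output $i$ given the earlier outputs. By convexity, conditioning on the earlier inputs instead can only increase this. Apply the hypothesis to the law of input $i$ given the earlier inputs, and sum over $i$.
\end{proof}

\subsection{Counting measures.}
We use the following standard facts on marked point processes \cite{Bremaud}. An intensity for a smaller filtration is obtained by conditional expectation. If a process with finitely many points has intensities $\gamma$ and $\gamma'$ for its own history under two laws $P\ll P'$, then
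\begin{equation}\label{eq:pp}
D(P\|P')=\E_P\int\Phi(\gamma,\gamma'),
\end{equation}
where the integral is over times and marks. Finally, for a Poisson process with mean measure $m$, finite on the time interval considered, and a predictable $\varphi$ that is bounded above and may equal $-\infty$,
\begin{equation}\label{eq:exp}
\E\exp\Big(\sum_{\text{points}}\varphi-\int(e^\varphi-1)\,dm\Big)\le1 .
\end{equation}

\subsection{Truncated Poisson laws.}
Let $A$ be a $J\times R$ matrix of nonnegative integers with no zero column. For $\nu\in(0,\infty)^R$ and $C\in\Z^J$ put
\[
\Omega(C)=\{x\in\Z_+^R:Ax\le C\},\qquad Z_\nu(C)=\sum_{x\in\Omega(C)}\prod_r\frac{\nu_r^{x_r}}{x_r!}.
\]
For $C\ge0$, let $\mu_{\nu,C}$ be the probability on $\Omega(C)$ proportional to the summand. The acceptance probability of class $r$ is
\begin{equation}\label{eq:accept}
w_r(\nu,C):=\mu_{\nu,C}\big(x+e_r\in\Omega(C)\big)=\frac{Z_\nu(C-Ae_r)}{Z_\nu(C)}=\frac{\E_{\mu_{\nu,C}}x_r}{\nu_r}=\frac{\partial\log Z_\nu(C)}{\partial\nu_r}.
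\end{equation}

\begin{proposition}\label{prop:LSI}
Given $A$ and $M'\ge1$, there are $K,c,n_0>0$ with the following property. If $n\ge n_0$ and all $\nu_r$ and $C_j$ lie in $[n/M',M'n]$, then $\mu=\mu_{\nu,C}$ satisfies
\begin{enumerate}
\item[(a)] $\Ent_\mu f^2\le K\cd(f)$ for all $f$, where $\cd(f)=\sum_r\nu_r\sum_{x:\,x+e_r\in\Omega(C)}\mu(x)(f(x+e_r)-f(x))^2$;
\item[(b)] $w_r(\nu,C)\ge c$ for all $r$;
\item[(c)] $\log\E_\mu e^{\theta(x_r-\E_\mu x_r)}\le Kn\theta^2$ for all $r$ and all real $\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\Omega=\Omega(C)$ and $\bar a=\max A_{jr}$. On $\Omega$ we have $x_r\le M'n$. Since $x_r!\le x_r^{x_r}$ and $Z_\nu(C)\le\exp\sum_r\nu_r$,
\begin{equation}\label{eq:min}
\mu(x)\ge e^{-Kn}\qquad(x\in\Omega).
\end{equation}
This bound does not use the lower bound on $C$.

\emph{Step 1: near the coordinate hyperplanes.} Let $\beta\in(0,1)$ and $U=\{x\in\Omega:\min_rx_r\le2\beta n\}$. For $x\in U$ choose $r$ with $x_r\le2\beta n$. If $(Ax)_j+A_{jr}>C_j$, then some class $s$ with $A_{js}\ge1$ has $x_s\ge(C_j-\bar a)/(\bar aR)$. For each such $j$, lower this coordinate $\bar a$ times. Then raise $x_r$ by one. This gives a path in $\Omega$, of length at most $\bar aJ+1$, from $x$ to a point $x'$.

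For large $n$, each downward step multiplies $\mu$ by at least a positive constant, and the last step multiplies it by at least $1/(3M'\beta)$. Hence $\mu\ge c\mu(x)$ along the path and $\mu(x')\ge c\mu(x)/\beta$, with $c$ independent of $\beta$. Each point lies on a bounded number of paths. So, if $g$ vanishes off $U$,
\[
\E_\mu g^2\le2\sum_{x\in U}\mu(x)g(x')^2+2\sum_{x\in U}\mu(x)(g(x')-g(x))^2\le K\beta\,\E_\mu g^2+K\cd(g)/n .
\]
Fix $\beta$ with $K\beta\le1/2$, and let $\Omega'=\{x\in\Omega:\min_rx_r\ge\beta n\}$. Take $g=f\cdot\min\{1,(2-\min_rx_r/(\beta n))^+\}$. Then $\cd(g)\le2\cd(f)+K\E_\mu f^2/n$, and so
\begin{equation}\label{eq:out}
n\,\E_\mu[f^2;\Omega\setminus\Omega']\le K\cd(f)+K\E_\mu f^2/n .
\end{equation}
The choice $f=1$ gives $\mu(\Omega')\ge1/2$ for large $n$. Thus $\E_\mu x_r\ge\beta n/2$, which is (b).

\emph{Step 2: the bulk.} Let $\mu'=\mu(\cdot\mid\Omega')$, $m=\lceil\beta n\rceil$ and $\sigma=1/(\bar aR)$. Consider the open convex set
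\[
\mathcal C=\{y\in\R^R:\ y_r>m\text{ for all }r,\ (Ay)_j<C_j+1\text{ for all }j\}.
\]
By integrality, $\lfloor y\rfloor\in\Omega'$ for $y\in\mathcal C$. Conversely, $x+(0,\sigma)^R\subset\mathcal C$ for $x\in\Omega'$. On $[m,M'n+1]^R$ the function $V(y)=\sum_r(\log\Gamma(y_r+1)-y_r\log\nu_r)$ has a bounded gradient, and its Hessian is at least $(c/n)\mathrm{Id}$. Let $\gamma$ be the probability on $\mathcal C$ proportional to $e^{-V}$. Its density at $y$ is then within constant factors of $\mu'(\lfloor y\rfloor)$.

Given $f$, define $g(y)=\E f(\lfloor y-Y\rfloor\vee m)$ on $\mathcal C$, where $Y$ is uniform on $[0,\sigma/2]^R$ and the operations are coordinatewise. The argument of $f$ lies between $(m,\dots,m)$ and $\lfloor y\rfloor$, so it belongs to $\Omega'$. The function $g$ is Lipschitz and equals $f(x)$ on $x+(\sigma/2,\sigma)^R$. Also, $|\partial_rg(y)|$ is at most $2/\sigma$ times the largest increment of $f$ along an edge of $\Omega'$ within sup-distance one of $\lfloor y\rfloor$. The infimum formula for $\Ent$ and (E2) give
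\[
\Ent_{\mu'}f^2\le K\Ent_\gamma g^2\le Kn\int\|\nabla g\|^2d\gamma\le K\cd(f).
\]
Applying this to $1+zf$ and letting $z\to0$ gives $\Var_{\mu'}f\le K\cd(f)$.

\emph{Step 3: conclusion.} Suppose first that $\E_{\mu'}f=0$. Then $\E_\mu[f^2;\Omega']\le K\cd(f)$. For large $n$, \eqref{eq:out} now shows that both $\E_\mu f^2$ and $n\E_\mu[f^2;\Omega\setminus\Omega']$ are at most $K\cd(f)$. By subadditivity and \eqref{eq:min},
\[
\Ent_\mu f^2\le\Ent_{\mu'}f^2+(\log2)\,\E_\mu[f^2;\Omega']+Kn\,\E_\mu[f^2;\Omega\setminus\Omega']\le K\cd(f).
\]
By (E3), this proves (a) for all $f$. For $|\theta|\le1$, (a) gives $\Ent_\mu e^{\theta x_r}\le Kn\theta^2\E_\mu e^{\theta x_r}$. Thus $\theta^{-1}\log\E_\mu e^{\theta x_r}$ has derivative at most $Kn$, and (c) follows by integration. For $|\theta|>1$, (c) follows from $x_r\le M'n$.
\end{proof}

\subsection{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $|x|=\sum_rx_r$ for a nonnegative vector, and $|I|$ for the Lebesgue measure of a set. From now on, $K$ and $c$ are positive constants that may change from line to line. They depend only on the data $A,F_1,\dots,F_R,M$ introduced below. Constants $K_L$ may also depend on a cutoff $L$.

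\section{Model and Results}
\subsection{Description of model.}
\begin{assumption}\label{as:model}
Fix a matrix $A$ as above, laws $F_1,\dots,F_R$ on $(0,\infty)$, and $M\ge1$. Each $F_r$ has a finite mean $m_r$ and a nonzero absolutely continuous component. The $n$th network is as follows.
\begin{enumerate}
\item[i.] Link $j$ has integer capacity $C_j\in[n/M,Mn]$. A call of class $r$ needs $A_{jr}$ units of each link $j$. It is admitted if these are free, and is lost otherwise.
\item[ii.] From time $0$, the classes arrive as independent Poisson processes with rates $n\la_r(t)$, where $\la_r$ is measurable and $0\le\la_r\le M$.
\item[iii.] Holding times are independent of each other and of the arrivals, with law $F_r$ in class $r$.
\item[iv.] The calls present at time $0$ fit in the network. Their numbers and remaining holding times are independent of the variables in ii and iii, and are otherwise arbitrary.
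\end{enumerate}
\end{assumption}

The $M_t/G/n/n$ model is the case $J=R=A=1$, $C=n$. Put
\[
\bar F_r=1-F_r,\qquad\bar F=\sum_r\bar F_r,\qquad\Theta(t)=\int_t^\infty\bar F(a)\,da .
\]
Let $X^0_t$ count, by class, the initial calls that remain at time $t$. Let $\xi_t$ be the point configuration of the classes and ages of all other calls in progress, and let $P_t$ be its law. If $x(\xi)$ denotes the vector of class counts of $\xi$, the scaled occupancy is $\rho^n_t=(X_t^0+x(\xi_t))/n$. For $t<0$ we set $\la(t)=0$ and $X^0_t=X^0_0$, and we let $\xi_t$ be empty.

Fix a reference rate $\ell\in[1/M,M]^R$. Let $Q$ be the Poisson law on configurations with intensity $n\ell_r\bar F_r(a)\,da$ in class $r$, and put
\[
\pi=Q\big(\,\cdot\mid x(\xi)\in\Omega(C)\big),\qquad\nu_r(a)=n\ell_r\int_0^a\bar F_r(y)\,dy .
\]
Then $\pi$ is the stationary law of the network with constant rates $n\ell$ \cite{BLL}, and its class counts have law $\mu_{\nu(\infty),C}$. We measure the disturbance at time $t\in\R$ by
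\[
\ep(t)=\|\la(t)-\ell\|^2+\E|X^0_t|/n .
\]

\subsection{Distance from the product form.}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:model} hold. There are constants $K,c>0$ and a bounded integrable function $k\ge0$, depending only on $A,F_1,\dots,F_R$ and $M$, such that for all $n$, $t$ and $\ell\in[1/M,M]^R$,
\begin{equation}\label{eq:main}
D(P_t\|\pi)\le n\,\bar\ep(t)+Ke^{-cn},\qquad\text{where }\ \bar\ep(t)=\int_0^\infty k(a)\,\ep(t-a)\,da .
\end{equation}
The kernel has the following properties.
\begin{enumerate}
\item[(a)] If each $F_r$ has an exponential moment, then $\int e^{ca}k(a)\,da<\infty$ for some $c>0$.
\item[(b)] If each $F_r$ has a moment of order $1+\gamma$, with $\gamma>0$, then $\int a^\gamma k(a)\,da<\infty$.
\item[(c)] If $\Theta/\Theta(0)$ is the tail of a subexponential law, then $\int_t^\infty k(a)\,da\le K\Theta(t)$ for $t\ge0$.
\end{enumerate}
\end{theorem}

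We first set up the proof. By convexity of $D$ we may condition on the initial calls. Then $C(t)=C-AX^0_t$ is deterministic and nondecreasing, and $\xi_t$ is a time-inhomogeneous Markov process. Given $\xi_t$, the holding times of its calls are independent, each conditioned to exceed its age. Let $\chi_r(t)$ be the indicator of $x(\xi_t)+e_r\in\Omega(C(t))$, and put
\[
H(t)=D(P_t\|\pi)=D(P_t\|Q)+\log Q\big(x(\xi)\in\Omega(C)\big).
\]
Read in order of arrival, the calls in $\xi_t$ have intensity at most $nM\bar F_r(t-u)$ at time $u$. By \eqref{eq:pp}, $0\le H(t)\le D(P_t\|Q)\le Kn$. In particular, we may assume that $n$ is large.

Since each $F_r$ has an absolutely continuous component, we can choose $\kappa\in(0,1)$, positive integers $T$ and $1/\delta$, and Borel sets $I_r\subset[2\delta,T]$ with $|I_r|>0$, such that
\begin{equation}\label{eq:I}
F_r(dy)\ge\kappa\one_{I_r}(y)\,dy,\qquad\bar F_r\ge\kappa\text{ on }I_r,\qquad|I_r\cap(I_r+z)|\ge\tfrac12|I_r|\ \text{ for }-2\delta\le z\le2\delta .
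\end{equation}
The last condition holds for small $\delta$ because translation is continuous in $L^1$. Next choose $\eta>0$ such that $|x|\le2\eta n$ implies $(Ax)_j\le n/(2M)$ for all $j$. Choose an integer $L_0>T$ with
\[
\bar F(L_0)\le\kappa/2,\qquad\Theta(L_0)\le\min\{\eta/(4M),\ \min_rm_r/2\}.
\]
Proposition~\ref{prop:LSI} then applies, with uniform constants, to
\begin{equation}\label{eq:family}
\mu_{\nu(a),\,C-Ax}\qquad\text{for all }a\in[L_0,\infty]\text{ and }x\in\Z_+^R\text{ with }|x|\le2\eta n .
\end{equation}
Call a configuration \emph{small} if it has at most $\eta n$ points. The number of calls in $\xi_t$ of age at least $L_0$ is dominated by a Poisson variable of mean $\eta n/4$. These calls therefore form a small configuration with probability at least $1-e^{-\eta n/2}$.

Three further quantities enter the proof. The first is the dissipation
\[
\Delta(s,t)=H(s)-H(t)+nM\int_s^t\ep(u)\,du,
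\]
which is additive over adjacent intervals. The second measures the failure of detailed balance. With $b_r=\ell_r\int_{I_r}\bar F_r$, define
\[
\alpha_{r,t}=\bp(\xi_t\in\cdot\,,\ \chi_r(t)=1),\qquad
\beta_{r,t}=\E\sum_{z}\one\{\xi_t\setminus z\in\cdot\},\qquad
\ce(t)=\sum_rh^2(\beta_{r,t},\,nb_r\alpha_{r,t}),
\]
where $z$ runs over the class $r$ calls in $\xi_t$ with age in $I_r$.

For the third, let $W$ be an interval of ages. Let $\cg_W$ record the calls with ages outside $W$, and only the number of each class inside $W$. Under both $Q$ and $\pi$, given $\cg_W$, the ages in $W$ are independent with densities proportional to $\bar F_r$. (Calls are labelled in uniformly random order within each class.) Let $G(t,W)$ be the expected relative entropy of the conditional law of these ages under $P_t$ with respect to this product law. By the chain rule, $G(t,W)$ is the entropy lost on restricting to $\cg_W$.

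\begin{lemma}\label{lem:balance}
For all real $s<t$,
\[
\Delta(s,t)\ge\kappa\int_s^t\ce(v)\,dv\ge0\qquad\text{and}\qquad\Delta(s,s+T)\ge c\,G(s,[0,2\delta)).
\]
\end{lemma}
\begin{proof}
Describe a call by its class $r$, arrival time $u$ and holding time $y$. Let $\bp$ be the law of the admitted non-initial calls. Let $\bq$ be the Poisson law with intensity $n\ell_r\,du\,F_r(dy)$, $u\in\R$. Under $\bq$ we define $\xi_v$ and $\chi_r(v)$ by the same formulas, and $\xi_v$ has law $Q$. For a function $\zeta$ of the calls, let $D[\zeta]$ be the relative entropy of its laws under $\bp$ and $\bq$. Let $\zeta_0$ consist of the calls present at time $s$, and $\zeta_1$ of those entering during $(s,t]$, in both cases with their holding times. We estimate $D[\zeta_0,\zeta_1]$ in two ways.

\emph{Forwards.} Given the ages, the holding times have the same law under $\bp$ and $\bq$. Hence $D[\zeta_0]=D(P_s\|Q)$. Given $\zeta_0$, the process $\zeta_1$ has $\bp$-intensity $n\la_r(u)\chi_r(u-)F_r(dy)$. Since $\Phi(\la_r\chi_r,\ell_r)\le\ell_r(1-\chi_r)+M(\la_r-\ell_r)^2$, formula \eqref{eq:pp} gives
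\begin{equation}\label{eq:forward}
D[\zeta_0,\zeta_1]\le D[\zeta_0]+\E V+nM\int_s^t\ep,\qquad V=n\sum_r\ell_r\int_s^t(1-\chi_r(v))\,dv .
\end{equation}

\emph{Backwards.} Under $\bq$, the triples $(r,v,y)$ with departure time $v=u+y$ are Poisson with intensity $n\ell_r\,dv\,F_r(dy)$. The state $\xi_v$ depends only on calls that depart strictly after $v$, so it is predictable in reversed time. By \eqref{eq:I} there are functions $g_r$ with values in $[0,1]$ such that $g_r(y)F_r(dy)=\kappa\one_{I_r}(y)\bar F_r(y)\,dy$. For bounded measurable $\psi_r$, set $\varphi=g_r(y)\psi_r(v,\xi_v)$ if $\chi_r(v)=1$, and $\varphi=-\infty$ otherwise. Put
\[
Y=\sum_{\text{departures in }(s,t]}\varphi\ -\ n\sum_r\ell_r\int_s^t\!\!\int(e^\varphi-1)\,F_r(dy)\,dv .
\]
Applying \eqref{eq:exp} conditionally on the calls that depart after $t$, we get $\E_\bq[e^Y\mid\xi_t]\le1$. Both $Y$ and $\xi_t$ are functions of $(\zeta_0,\zeta_1)$. The chain rule and \eqref{eq:DV} therefore give
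\begin{equation}\label{eq:backward}
D[\zeta_0,\zeta_1]\ge D(P_t\|Q)+\E Y .
\end{equation}

Under $\bp$, almost surely, $\chi_r(v)=1$ at every class $r$ departure, since the departing call leaves room for another. Moreover, until a call departs, the other calls evolve as if its holding time $S$ were infinite, and that evolution is independent of $S$. Integrating out $S$ and using $g_r(y)F_r(dy)=\kappa\one_{I_r}(y)\bp(S>y)\,dy$, we obtain
\[
\E\sum_{\text{departures in }(s,t]}\varphi=\kappa\sum_r\int_s^t\!\!\int\psi_r(v,\cdot)\,d\beta_{r,v}\,dv .
\]
In the integral term of $Y$, the times with $\chi_r=0$ contribute $V$. At the other times we use $e^{g\psi}-1\le g(e^\psi-1)$. Thus
\[
\E Y\ge\E V+\kappa\sum_r\int_s^t\Big(\int\psi_r\,d\beta_{r,v}-nb_r\int(e^{\psi_r}-1)\,d\alpha_{r,v}\Big)dv .
\]
The term $\E V$ cancels between \eqref{eq:forward} and \eqref{eq:backward}. Taking the supremum over the $\psi_r$ and using \eqref{eq:var} and $D\ge h^2$ proves the first claim.

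For the second claim take $t=s+T$ and $\psi_r=0$. Form $\zeta_0'$ from $\zeta_0$ by keeping only the class and departure time of each call that leaves by time $t$, and only the class and age of every other call. The conditional law of $\zeta_1$ depends on $\zeta_0$ only through $\zeta_0'$. Also, $Y$ and $\xi_t$ are now functions of $(\zeta'_0,\zeta_1)$. So \eqref{eq:forward} and \eqref{eq:backward} hold with $\zeta_0'$ in place of $\zeta_0$, and they give
\[
\Delta(s,s+T)\ge D(P_s\|Q)-D[\zeta_0'] .
\]
Under both laws, $\zeta_0'$ arises by passing the calls of $\xi_s$ independently through the same kernel. For a class $r$ call of age $a\in W=[0,2\delta)$, this kernel outputs a remaining time $y$ with law at least $\kappa\one_{I_r}(a+y)\,dy$. By \eqref{eq:I}, two such rows are within total variation distance $\theta=1-\kappa\min_r|I_r|/2<1$. Apply the kernel first to the calls with ages in $W$, conditionally on $\cg_W$. By (E1) and Lemma~\ref{lem:tensor}, the entropy falls by at least $(1-\theta)G(s,W)$. Applying it to the other calls cannot raise the entropy.
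\end{proof}

\begin{lemma}[Ages of young calls]\label{lem:ages}
For every integer $L\ge L_0$ and all $t$,
\[
G(t,[0,L))\le K_L\,\Delta(t-L,t+T).
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:shift}
G(s+a,W+a)\le G(s,W)\qquad(a\ge0).
\end{equation}
Let $P'$ be obtained from $P_s$ by resampling the ages in $W$ from the product law, so that $G(s,W)=D(P_s\|P')$. Run the network from $P'$ over $[s,s+a]$, and call the resulting law $P''$. Condition on $\cg_W$, on which of the resampled calls survive, and on the departure times of the others. The survivors affect the evolution only through their numbers. Their final ages are independent, with densities proportional to $\bar F_r$ on $W+a$. Thus $P''$ has the product conditional law given $\cg_{W+a}$. The chain rule and the Markov property now give $G(s+a,W+a)\le D(P_{s+a}\|P'')\le D(P_s\|P')$, which is \eqref{eq:shift}.

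Let $W_j=[j\delta,(j+2)\delta)$ for $0\le j<m:=L/\delta-1$. By \eqref{eq:shift} and Lemma~\ref{lem:balance},
\[
G(t,W_j)\le G(t-j\delta,W_0)\le K\Delta(t-L,t+T).
\]
It remains to prove that $G(t,[0,L))\le K_L\sum_jG(t,W_j)$.

Consider one call, with reference law $\mu$ proportional to $\bar F_r$ on $[0,L)$. Let $f$ be a probability density relative to $\mu$, and let $\mathsf K_j$ collapse $W_j$ to a point. The entropy lost under $\mathsf K_j$ is $d_j=\mu(W_j)\Ent_{\mu(\cdot|W_j)}f$. Let $\bar f_j$ be the average of $f$ on the cell $[j\delta,(j+1)\delta)$. The cells of positive mass are consecutive. Now $\Ent_\mu f$ is the weighted sum of the entropies within cells, plus $\Ent_\mu\bar f$. The first part is at most $\sum_jd_j$. By the logarithmic Sobolev inequality on a finite path and the bound $\Var\sqrt{\bar f}\le\Ent\bar f$ on each $W_j$,
\[
\Ent_\mu\bar f\le K_L\sum_j\Big(\sqrt{\bar f_{j+1}}-\sqrt{\bar f_j}\Big)^2\le K_L\sum_jd_j,
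\]
where the middle sum is over pairs of cells of positive mass. Hence, for some $K_L$,
\[
\sum_jD\big((f\mu)\mathsf K_j\,\|\,\mu\mathsf K_j\big)\le(m-1/K_L)\,D(f\mu\|\mu).
\]
Apply Lemma~\ref{lem:tensor} to all calls younger than $L$, conditionally on $\cg_{[0,L)}$. With $G=G(t,[0,L))$, this gives $\sum_j(G-G(t,W_j))\le(m-1/K_L)G$, as required.
\end{proof}

Fix an integer $L\ge L_0$, and call a call \emph{old} if its age is at least $L$. Let $H_{\rm old}(t)$ be the relative entropy of the laws of the old calls under $P_t$ and $\pi$. Let $H_{\rm count}(t)$ be the expected conditional relative entropy of the class counts of the young calls, given the old calls. By the chain rule,
\begin{equation}\label{eq:split}
H(t)=H_{\rm old}(t)+H_{\rm count}(t)+G(t,[0,L)).
\end{equation}

\begin{lemma}[Numbers of young calls]\label{lem:count}
For all $t$,
\[
H_{\rm count}(t)\le K\big(\ce(t)+G(t,[0,L))+n\ep(t)+e^{-cn}\big).
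\]
\end{lemma}
\begin{proof}
Let $Y$ be the vector of young counts, $o$ the old configuration, and $\nu=\nu(L)$. Let $p_o$ be the law of $Y$ given $o$ under $P_t$. Under $\pi$ this conditional law is $\mu_{\nu,C-Ax(o)}$. By \eqref{eq:min}, the conditional entropy is always at most $Kn$. So the configurations $o$ that are not small contribute at most $Ke^{-cn}$, and the lemma is trivial if $|X^0_t|>\eta n$.

Otherwise, for small $o$, put $C'=C(t)-Ax(o)$. The law $p_o$ is carried by $\Omega(C')$, so
\[
D(p_o\|\mu_{\nu,C-Ax(o)})=D(p_o\|\mu_{\nu,C'})+\log\frac{Z_\nu(C'+AX^0_t)}{Z_\nu(C')} .
\]
By \eqref{eq:accept}, \eqref{eq:family} and Proposition~\ref{prop:LSI}(b), the last term is at most $K|X_t^0|\le Kn\ep(t)$. Apply Proposition~\ref{prop:LSI}(a) with $f^2=p_o/\mu_{\nu,C'}$:
\[
D(p_o\|\mu_{\nu,C'})\le K\sum_r\ \sum_{y:\,y+e_r\in\Omega(C')}\Big(\sqrt{(y_r+1)p_o(y+e_r)}-\sqrt{\nu_rp_o(y)}\Big)^2 .
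\]
Let $\alpha_r$ and $\beta_r$ be the images of $\alpha_{r,t}$ and $\beta_{r,t}$ on the space of pairs $(y,o)$, and let $\gamma_r=\E[Y_r;(Y-e_r,o)\in\cdot\,]$. The expectation of the double sum over small $o$ is at most $\sum_rh^2(\gamma_r,\nu_r\alpha_r)$.

Put $z_r=nb_r/\nu_r\ge c$. This is the reference probability that a young class $r$ call has its age in $I_r$. Let $\hat z_r$ be the same probability under $P_t$, given $(Y,o)$. Then $\beta_r=\E[Y_r\hat z_r;(Y-e_r,o)\in\cdot\,]$. By the triangle inequality,
\begin{align*}
z_r\,h^2(\gamma_r,\nu_r\alpha_r)&\le2h^2(z_r\gamma_r,\beta_r)+2h^2(\beta_r,nb_r\alpha_r)\\
&\le2\,\E\big[Y_r(\sqrt{\hat z_r}-\sqrt{z_r})^2\big]+2\ce(t).
\end{align*}
The square is at most the conditional relative entropy of a single age. For a product reference law, the entropies of the marginals sum to at most the joint entropy. The expectation is therefore at most $G(t,[0,L))$.
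\end{proof}

To treat the old calls we need to control acceptance probabilities given the calls that will last a long time. Fix $a\in[L_0,\infty]$. In an age configuration, declare each class $r$ call of age $y$ to be \emph{long} with probability $\bar F_r(y+a)/\bar F_r(y)$, independently. Let $\co$ be the configuration of long calls. Under $P_u$, this has the law of the calls of $\xi_u$ that remain at time $u+a$. Put
\[
W_r=\bp(\chi_r(u)=1\mid\co),\qquad W_r^*=w_r\big(\nu(a),C-Ax(\co)\big).
\]

\begin{lemma}\label{lem:accept}
For all $u$, $r$ and $a\in[L_0,\infty]$,
\[
n\,\E\big[(W_r-W_r^*)^2;\ \co\text{ small}\big]\le K\big(H(u)+\ce(u)\big).
\]
\end{lemma}
\begin{proof}
Let $N$ be the sum of $(1-\bar F_r(y+a)/\bar F_r(y))^{-1}$ over the class $r$ calls that are not long and have age $y\in I_r$. Each term is at most $2$, so $N\le Kn$. Apply the kernel $\xi\mapsto\co$ to $\beta_{r,u}$ and $\alpha_{r,u}$. Since the marks are independent, the images are $\E[N;\co\in\cdot\,]$ and $\E[W_r;\co\in\cdot\,]$. Hence $\E(\sqrt{\E[N|\co]}-\sqrt{nb_rW_r})^2\le\ce(u)$, and so
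\begin{equation}\label{eq:N1}
\E\big(\E[N|\co]-nb_rW_r\big)^2\le Kn\,\ce(u).
\end{equation}

Under $\pi$, given $\co$, the other calls are Poisson with intensities $n\ell_r(\bar F_r(y)-\bar F_r(y+a))\,dy$, conditioned to fit. Their counts have law $\mu_{\nu(a),C-Ax(\co)}$, and their ages are independent given the counts. By \eqref{eq:accept}, $\E_\pi[N|\co]=nb_rW_r^*$. For small $\co$, Hoeffding's lemma and Proposition~\ref{prop:LSI}(c) show that $N$ satisfies the hypothesis of \eqref{eq:transport} with $\sigma=Kn$. The expected conditional entropy given $\co$ is at most $H(u)$. Therefore
\[
\E\big[(\E[N|\co]-nb_rW_r^*)^2;\ \co\text{ small}\big]\le KnH(u).
\]
Combine this with \eqref{eq:N1}.
\end{proof}

\begin{lemma}[Old calls]\label{lem:old}
Let $U(u)=H(u)+\ce(u)+n\ep(u)$. With $K$ and $c$ independent of $L$,
\[
H_{\rm old}(t)\le K\int_L^\infty\bar F(a)\,U(t-a)\,da+Ke^{-cn}.
\]
\end{lemma}
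\begin{proof}
Read the old calls from the oldest to the youngest. At age $a$, that is, at arrival time $u=t-a$, the history is the configuration $\co$ above, with its ages shifted by $a$. Under $P_t$ the intensity of class $r$ points is therefore $n\bar F_r(a)\la_r(u)W_r$. Under $\pi$, the law of the calls older than $a$ has a $Q$-density proportional to $e^{-|\nu(a)|}Z_{\nu(a)}(C-Ax(\co))$. By \eqref{eq:accept}, a class $r$ point at age $a$ multiplies this density by $W_r^*$. So the intensity under $\pi$ is $n\bar F_r(a)\ell_rW_r^*$, and \eqref{eq:pp} gives
\[
H_{\rm old}(t)=\sum_r\int_L^\infty\bar F_r(a)\;n\,\E\,\Phi\big(\la_r(t-a)W_r,\ \ell_rW_r^*\big)\,da .
\]
If $\co$ is small, then $W_r^*\ge c$, so $\Phi\le K(W_r-W_r^*)^2+K\ep(t-a)$, and Lemma~\ref{lem:accept} applies. In general, either $W_r^*=0$, which forces $W_r=0$, or $W_r^*\ge e^{-Kn}$ by \eqref{eq:min}. Thus $\Phi\le Kn$ always. Since $\co$ is small with probability at least $1-e^{-\eta n/2}$, the lemma follows.
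\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split} and Lemmas~\ref{lem:ages}, \ref{lem:count} and \ref{lem:old}, for every real $v$,
\begin{equation}\label{eq:point}
H(v)\le K\int_L^\infty\bar F(a)U(v-a)\,da+K_L\big(\ce(v)+\Delta(v-L,v+T)+n\ep(v)\big)+Ke^{-cn}.
\end{equation}
Lemma~\ref{lem:balance} and $H\ge0$ give, for all $s\le t$,
\begin{equation}\label{eq:local}
H(t)\le H(s)+nM\int_s^t\ep,\qquad\int_s^tU\le K\Big(H(s)+n\int_s^t\ep\Big)\quad\text{if }t\le s+2 .
\end{equation}
Put $L'=L+T+1$ and $e(t)=\int_{t-1}^t\ep$. Integrate \eqref{eq:point} over $v\in[t-T-1,t-T]$. On the left use the first bound in \eqref{eq:local}. The terms containing $\ce$ and $\Delta$ contribute at most $K_L\Delta(t-L',t)$. For $a\in[i,i+1)$ we have $v-a\in[t-T-2-i,\,t-T-i]$, and there we use the second bound in \eqref{eq:local}. After expanding $\Delta(t-L',t)$ and moving its term in $H(t)$ to the left, we get
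\[
(1+K_L)H(t)\le K_LH(t-L')+K_0\sum_{i\ge L}\bar F(i)H(t-T-2-i)+n\sum_{j\ge0}q_j\,e(t-j)+Ke^{-cn}.
\]
Here $q_j$ is a constant multiple of $\bar F((j-L'-1)^+)$, and $K_0$ does not depend on $L$. Since the means are finite, we can now fix $L$ so that $K_0\sum_{i\ge L}\bar F(i)\le1/2$. Dividing by $1+K_L$ gives
\begin{equation}\label{eq:renewal}
H(t)\le\sum_{j\ge1}p_jH(t-j)+n\sum_{j\ge0}q_j\,e(t-j)+Ke^{-cn},
\end{equation}
where
\[
\sum_jp_j\le\frac{K_L+1/2}{K_L+1}<1,\qquad0\le p_j,q_j\le K\bar F\big((j-L'-1)^+\big).
\]
Since $H$ is bounded on $\R$, we may iterate \eqref{eq:renewal}. This proves \eqref{eq:main} with
\[
k(a)=\sum_{m\ge0}(p^{*m}*q)_{\lfloor a\rfloor}.
\]

Up to a constant factor, this sequence is the law of a sum of independent variables: one with law proportional to $q$, and a geometric number with law proportional to $p$. In case (a) the summands have an exponential moment, and in case (b) they have a moment of order $\gamma$. The sum inherits these properties, with a smaller exponent in case (a). In case (c), $\Theta$ is long-tailed, so the tails of the summands are at most $\min\{1,K\Theta\}$. This is again a subexponential tail. Kesten's bound \cite{FKZ} says that, for any $z>1$, the tail of the $m$-fold convolution of a subexponential law is at most $K_zz^m$ times its own tail. Choosing $z<1/\sum_jp_j$ and summing over $m$ proves (c).
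\end{proof}

\subsection{Convergence to Kelly's fixed point.}
Let $B^n_r(t)$ be the probability that a class $r$ call arriving at time $t$ is blocked. Let $\bar x^n=\E_\pi x(\xi)/n$ and $\bar B_r^n=1-w_r(\nu(\infty),C)$ be the stationary values.

\begin{corollary}\label{cor:occ}
Under Assumption~\ref{as:model}, for all $n$, $t\ge0$ and $\ell\in[1/M,M]^R$,
\[
\E\|\rho^n_t-\bar x^n\|^2\le K\Big(\bar\ep(t)+\frac1n\Big),\qquad
\int_t^{t+1}\big(B^n_r(u)-\bar B_r^n\big)^2du\le K\Big(\bar\ep(t)+\int_t^{t+1}\ep+\frac1n\Big).
\]
\end{corollary}
\begin{proof}
We may take $n$ large and, by Jensen's inequality, condition on the initial calls. By \eqref{eq:transport} and Proposition~\ref{prop:LSI}(c), $\E\|x(\xi_t)/n-\bar x^n\|^2\le K(H(t)+1)/n$. Since $|X^0_t|$ is nonincreasing and at most $Kn$, we also have $\|X^0_t/n\|^2\le K\bar\ep(t)$. With \eqref{eq:main}, this proves the first bound. Lemma~\ref{lem:accept} with $a=\infty$, for which $\co$ is empty, says that $n(B_r^n(u)-\bar B_r^n)^2\le KU(u)$. Now use \eqref{eq:local} and \eqref{eq:main}.
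\end{proof}

Suppose that $C/n\to\bar C$. Kelly's fixed point $x^*$ is the unique minimizer of $\sum_r\Phi(x_r,\ell_rm_r)$ on $\{x\ge0:Ax\le\bar C\}$. Kelly \cite{Kelly} proved that $\bar x^n\to x^*$ and $\bar B^n_r\to B_r^*:=1-x_r^*/(\ell_rm_r)$.

\begin{corollary}\label{cor:kelly}
Let Assumption~\ref{as:model} hold with $C/n\to\bar C$ and with a fixed function $\la$ such that $\la(t)\to\ell\in[1/M,M]^R$. Suppose that $\lim_{t\to\infty}\limsup_n\E|X^0_t|/n=0$. Then
\[
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{s\ge t}\Big(\E\|\rho^n_s-x^*\|^2+\sum_r\int_s^{s+1}\big(B_r^n(u)-B_r^*\big)^2du\Big)=0 .
\]
In particular, every subsequential fluid limit of $\rho^n$ tends to $x^*$ in mean square as $t\to\infty$.
\end{corollary}
\begin{proof}
For $s\ge t$ we have $\bar\ep(s)\le K\sup_{u\ge t/2}\ep(u)+K\int_{t/2}^\infty k$. Apply Corollary~\ref{cor:occ}.
\end{proof}

\begin{remark}\label{rem:constant}
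The smoothness assumption cannot be dropped. Take one link with $A=(1,2)$, $C=\lfloor3n/2\rfloor$, $\la=\ell=(1,1)$, all holding times equal to $1$, and an empty start. We claim that, for each fixed integer $i\ge0$ and up to $o(n)$ calls in probability, all arrivals in $[i,i+\frac12]$ are admitted and all arrivals in $[i+\frac12,i+1]$ are lost.

The proof is by induction. The departures in $[i,i+1]$ repeat the admissions in $[i-1,i]$. Admitting everything during $[i,i+\frac12]$ would therefore keep the load below $C+o(n)$. A rejection requires a load of at least $C-1$, so a look at the last rejection shows that only $o(n)$ calls are rejected in this interval. The link is then full up to $o(n)$. Only $o(n)$ calls leave during $[i+\frac12,i+1]$, so only $o(n)$ enter.

Hence $\rho^n_t\to(\frac12,\frac12)$ for every $t\ge\frac12$. However, $x^*=(w,w^2)$ with $w+2w^2=\frac32$.
\end{remark}

\subsection{Related approximations.}
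\subsubsection{Mixing times}
Put $d(t)=\|P_t-\pi\|_{TV}+\bp(X^0_t\ne0)$. This dominates the total variation distance from equilibrium of the whole state, and it equals that distance for an empty start.

\begin{corollary}\label{cor:mix}
Let Assumption~\ref{as:model} hold with $\la(t)=\ell\in[1/M,M]^R$ for $t\ge0$.
\begin{enumerate}
\item[(a)] If each $F_r$ has an exponential moment and $\E|X^0_t|\le Mne^{-t/M}$, then
\[
d(t)\le K\sqrt n\,e^{-ct}+Ke^{-cn}.
\]
\item[(b)] If the network starts empty and $\Theta/\Theta(0)$ is the tail of a subexponential law, then for all $n\ge K$ and $t\ge K$,
\begin{gather*}
cn\Theta(t)\le D(P_t\|\pi)\le Kn\Theta(t)+Ke^{-cn},\\
1-e^{-cn\Theta(t)}\le d(t)\le K\sqrt{n\Theta(t)}+Ke^{-cn}.
\end{gather*}
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), Theorem~\ref{thm:main}(a) gives $\bar\ep(t)\le Ke^{-ct}$, and $\bp(X^0_t\neq0)\le(\E|X_t^0|)^{1/2}$. In case (b), $\bar\ep(t)\le K\int_t^\infty k\le K\Theta(t)$. The upper bounds follow from \eqref{eq:main} and Pinsker's inequality.

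For the lower bounds, let $E$ be the event that no call is older than $t$. Then $P_t(E)=1$ and $\pi(E)=Z_{\nu(t)}(C)/Z_{\nu(\infty)}(C)$. For $t\ge L_0$, integrate the last identity in \eqref{eq:accept} along the curve $\nu(a)$, $a\ge t$. Proposition~\ref{prop:LSI}(b) gives $\pi(E)\le e^{-cn\Theta(t)}$. Finally, $D(P_t\|\pi)\ge-\log\pi(E)$ and $d(t)\ge1-\pi(E)$.
\end{proof}

With exponential holding times, part (a) applies to every initial state once $M$ is large enough. The classical Markovian loss network therefore has worst-case mixing time $O(\log n)$. If instead $\bar F(t)$ is asymptotic to a multiple of $t^{-\gamma}$ with $\gamma>1$, part (b) shows that the mixing time from the empty state has exact order $n^{1/(\gamma-1)}$.

\subsubsection{Slowly varying arrival rates}
The reference rate in Theorem~\ref{thm:main} is free. The choice $\ell=\la(t)$ compares the network with its pointwise stationary approximation.

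\begin{corollary}
Let Assumption~\ref{as:model} hold with an empty start, and let each $F_r$ have a finite third moment. Suppose that on $[0,\infty)$ the function $\la$ takes values in $[1/M,M]^R$ and is Lipschitz with constant $\omega$. For $t>0$, define $\pi$ and $\bar x^n$ with $\ell=\la(t)$. Then
\[
\big(\E\|\rho^n_t-\bar x^n\|^2\big)^{1/2}\le K\big(\omega+t^{-1}+n^{-1/2}\big),\qquad
\|P_t-\pi\|_{TV}\le K\sqrt n\,(\omega+t^{-1})+Ke^{-cn}.
\]
\end{corollary}
\begin{proof}
We have $\ep(t-a)\le\omega^2a^2$ for $a\le t$, and $\ep(t-a)\le RM^2a^2/t^2$ for $a>t$. By Theorem~\ref{thm:main}(b), $\bar\ep(t)\le K(\omega^2+t^{-2})$. Apply Corollary~\ref{cor:occ}, \eqref{eq:main} and Pinsker's inequality.
\end{proof}

\section{Conclusions}
Under Assumption~\ref{as:model}, the memory of a loss network is bounded by a single integrable kernel, uniformly in its size. The insensitive stationary formulas therefore describe the occupancy and the time-averaged blocking, to any fixed accuracy, after a time that does not grow with $n$. Two restrictions remain. The proof does not cover purely singular holding time laws, and Remark~\ref{rem:constant} shows that some of these must be excluded. Also, the constants depend on the matrix $A$, so the result says nothing about networks in which the number of links grows with $n$.

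\end{document}
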